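\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Herd Immunity to Deception in\\ Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player who copies a rival's exploration signal can bias the rival's model-free Nash equilibrium seeking. Games with the same pseudogradient differ in how well they resist this attack, and we determine the best possible resistance. A designer who knows the game, the learning gains, and who may deceive whom adds to each victim's cost a transfer that is independent of the victim's action. Suppose that actions are scalar, honest play is exponentially stable, and each victim has at most one deceiver. We prove that transfers can keep the Nash equilibrium exponentially stable in the average dynamics, under all time-varying deception gains within given bounds, if and only if the bounds satisfy explicit polymatroid inequalities. The result is local for smooth costs and global for quadratic costs, and it gives the optimal convergence rate.

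For generic games only one inequality remains: the deceivers' total load must be below the summed gain-weighted curvatures of \emph{all} players, including those whom nobody attacks. Earlier immunity conditions end at the victim's own curvature. In an oligopoly of $N$ distinct but nearly equal firms, the tolerable gain grows by a factor of about $N$. In quadratic games where each gain targets one victim, once an inequality is strictly violated, no quadratic transfer removes all profit opportunities of an unattacked deceiver with a nondegenerate cost. When a victim has several deceivers, the criterion remains necessary but can fail to be sufficient. It is sufficient again if transfers may also use the other players' nominal actions.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{A}{gents} that learn by experiment attribute changes in their cost to their own experiments. A competitor who moves in step with those experiments can therefore change what they learn. In the Nash equilibrium (NE) seeking scheme of \cite{FKB}, player $i$ measures only its cost $J_i$ and implements
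\begin{equation}\label{nes}
x_i=u_i+a\sin(\omega_it),\qquad \dot u_i=-\frac{2k_i}{a}J_i(x)\sin(\omega_it),
\end{equation}
so that, on average, its nominal action $u_i$ descends the partial derivative $\nabla_iJ_i$. Tang, Javed, Chen, Krsti\'c and Poveda \cite{TJCKP} showed that if a \emph{deceiver} $d$ adds $a\delta\sin(\omega_vt)$ to its action, the \emph{victim} $v$ descends
\begin{equation}\label{bias}
\nabla_vJ_v+\delta\,\nabla_dJ_v
\end{equation}
instead. By tuning $\delta$, the deceiver moves play to a deceptive Nash equilibrium (DNE). The mechanism has since been developed for stochastic dithers \cite{stoch}, oligopolies \cite{olig}, games on manifolds \cite{nonhol}, and bandit learning \cite{bandit}.

Less is known about resistance. By \cite[Lemma 2]{TJCKP}, a victim whose quadratic cost satisfies a rank-one condition keeps its reaction curve, as long as the deceived dynamics are stable. In \cite[Example 4]{TJCKP}, one game is given this property by changing a coefficient that does not enter the pseudogradient. By \cite[Thm.~2]{bandit}, the equilibrium does not move if the externality $\nabla_dJ_v$ vanishes at the NE, as long as the deceived pseudogradient is strongly monotone. That work also suggests masking the dither, and leaves the study of defenses open. Both immunity results are conditional on stability. If $\cQ$ is the Jacobian of the pseudogradient, neither applies once the victim's perceived curvature $\cQ_{vv}+\delta\cQ_{vd}$ reaches zero. The restriction matters: at exactly this gain, the phase-lead deceiver of \cite{TJCKP} can stabilize any positive profit in a duopoly that satisfies the rank-one condition (Example~\ref{ex:duo}).

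This leads to the question studied here. \emph{Among all games with a given pseudogradient, how much deception can the most resistant one withstand?} Such games differ by terms $\sigma_i(x_{-i})$, familiar as the free terms of Groves mechanisms \cite{Groves} and as the nonstrategic component of a game \cite{CMOP}. We call them transfers. They change neither best responses nor honest average dynamics, but they reshape the second term in \eqref{bias}.

For games with scalar actions and a NE that is exponentially stable under honest play, our contributions are as follows.

\emph{(1)} When each victim has at most one deceiver, we characterize the bounds on the deception gains against which a game can be immunized, and we find the optimal convergence rate (Theorem~\ref{thm:main}). For one deceiver, one victim, equal learning gains and generic $\cQ$, the threshold is
\begin{equation*}
\frac{\cQ_{11}+\dots+\cQ_{NN}}{|\cQ_{vd}|}\qquad\text{instead of}\qquad\frac{\cQ_{vv}}{|\cQ_{vd}|}.
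\end{equation*}
The victim thus borrows the stability of all the other players, an effect that we call \emph{herd immunity}. Several victims share this resource, and the feasible shares are described by a polymatroid. For general $\mathcal C^2$ costs the result is local and concerns the average dynamics.

\emph{(2)} For quadratic games the immunity is global, and it extends to the dithered dynamics in a semi-global practical sense when the gains are Lipschitz. Merely retaining some stable DNE under each constant gain already requires the same inequalities (Theorem~\ref{thm:quad}). Strictly beyond the threshold, if each gain targets one victim and the transfers are quadratic, an unattacked deceiver with a nondegenerate cost can turn arbitrarily small displacements from the NE into a fixed profit (Theorem~\ref{thm:profit}).

\emph{(3)} When a victim has several deceivers, the criterion is still necessary, but we show by example that it is not sufficient. It becomes exact if transfers may also depend on the other players' nominal actions (Theorem~\ref{thm:ext}).

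Trace conditions are classical in stabilization by vibration, noise, and rotation \cite{Meerkov,ACW,CDI}, where an added term shares damping among modes. Here the nominal dynamics cannot be changed, and the designed term is multiplied by an adversary's gain. Conditions on a total resource also appear in networked stabilization \cite{QGC}, where the designer chooses how to split the resource. In our problem the split is prescribed. To meet it we adapt the monotone fixed-point iteration used in power control \cite{Yates}.

Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:gen} formulates the problem and proves the main theorem. Section~\ref{sec:quad} treats quadratic games, Section~\ref{sec:many} treats victims with several deceivers, and Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
\subsubsection{Notation}
We write $[N]=\{1,\dots,N\}$, $e_i$ for the standard basis vectors, $|\cdot|$ for the Euclidean norm, and $\succeq,\succ$ for the order on symmetric matrices. If $-A$ is Hurwitz and $\Pi\succeq0$, the equation $AW+WA^\top=2\Pi$ has the unique solution $W=2\int_0^\infty e^{-At}\Pi e^{-A^\top t}dt$. The range of this Gramian is the smallest $A$-invariant subspace containing the range of $\Pi$. If $W$ is invertible, multiplying the equation by $W^{-1}$ and taking traces gives
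\begin{equation}\label{traceid}
\tr(\Pi W^{-1})=\tr A.
\end{equation}
If $W\succ0$ and $U$ has orthonormal columns, the Schur complement formula gives
\begin{equation}\label{schur}
U^\top W^{-1}U\succeq(U^\top WU)^{-1}.
\end{equation}

\subsubsection{Games}
Player $i\in[N]$ chooses $x_i\in\R$ to minimize $J_i\in\mathcal C^2(\R^N,\R)$, and $x_{-i}$ lists the other actions. The pseudogradient $\cG$ has entries $\cG_i=\nabla_iJ_i$. We fix a NE $x^*$, so that $\cG(x^*)=0$, and learning gains $k_i>0$. We set
\begin{equation*}
\cQ=D\cG(x^*),\qquad A=\operatorname{diag}(k_1,\dots,k_N)\,\cQ.
\end{equation*}
A function is \emph{quadratic} if it is a polynomial of degree at most two. A game is quadratic if all its costs are.

\section{IMMUNIZING GAMES WITH\\ ASYMMETRIC INFORMATION}\label{sec:gen}
We assume throughout that honest learning succeeds near $x^*$.

\begin{assumption}\label{as:stable}
The smallest real part $\alpha$ of an eigenvalue of $A$ is positive. The frequencies are $\omega_i=\omega\bar\omega_i$, with $\omega>0$ and distinct positive rationals $\bar\omega_i$.\QEDB
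\end{assumption}

\subsection{Channels, Budgets, and Transfers}
Deception takes place through $n$ \emph{channels}. Channel $j$ has a deceiver $d_j$, a nonempty set of victims $\cD_j\subset[N]\setminus\{d_j\}$, and a gain $\delta_j(t)$ with \emph{budget} $\rho_j>0$:
\begin{equation*}
\delta(t)\in\cA:=\prod_{j\in[n]}[-\rho_j,\rho_j].
\end{equation*}
Each deceiver--victim pair belongs to at most one channel. In \cite{TJCKP} each deceiver owns one channel. We allow it to own several, so that it can treat its victims separately. A deceiver may also be a victim. Let $\cK_i=\{j:i\in\cD_j\}$.

\begin{assumption}\label{as:one}
Each victim has at most one deceiver, that is, $|\cK_i|\le1$ for all $i$.\QEDB
\end{assumption}

This covers a single deceiver with any number of victims, mutual deception in pairs, and rings of deceivers.

A \emph{transfer} is a family of $\mathcal C^2$ functions $\sigma_i(x_{-i})$, with $\sigma_i=0$ if $i$ is not a victim. With $J_i^\sigma=J_i+\sigma_i$, the players implement
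\begin{subequations}\label{full}
\begin{align}
x_i&=u_i+a\sin(\omega_it)+a\sum_{j:\,d_j=i}\delta_j\sum_{m\in\cD_j}\sin(\omega_mt),\\
\dot u_i&=-\frac{2k_i}{a}J_i^\sigma(x)\sin(\omega_it).
\end{align}
\end{subequations}
As in \cite[Prop.~1]{TJCKP}, averaging over the dithers and dropping a term of order $a$ gives the \emph{average dynamics}
\begin{equation}\label{avg}
\dot u_i=-k_i\Big(\cG_i(u)+\sum_{j\in\cK_i}\delta_j(t)\nabla_{d_j}J_i^\sigma(u)\Big).
\end{equation}

\begin{definition}\label{def:imm}
A transfer \emph{immunizes} the game with rate $\lambda>0$ if there are $M\ge1$ and $r>0$ such that, for every measurable $\delta:[0,\infty)\to\cA$, the solutions of \eqref{avg} with $|u(0)-x^*|<r$ satisfy
\begin{equation}\label{exp}
|u(t)-x^*|\le Me^{-\lambda t}|u(0)-x^*|,\qquad t\ge0.
\end{equation}
It does so \emph{globally} if one can take $r=\infty$.\QEDB
\end{definition}

Since \eqref{exp} is uniform in $\delta(\cdot)$, it covers every feedback law that respects the budgets. The designer knows the costs, the learning gains and the channels, but not $\delta(\cdot)$. The players remain model-free.

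\subsection{Degrees of Immunity: An Illustrative Example}
\begin{example}[\textbf{Three Immunizations of a Duopoly}]\label{ex:duo}
The duopoly of \cite{FKB,TJCKP} has costs
\begin{align*}
J_1&=-\big(S_d-(x_1-x_2)/p\big)(x_1-m_1),\\
J_2&=-(x_1-x_2)(x_2-m_2)/p,
\end{align*}
with $p>0$. Let $k_1=k_2=k$, and let firm 2 deceive firm 1. Consider
\begin{align*}
\sigma_1^{\rm a}&=(x_1^*-m_1)x_2/p,\qquad \sigma_1^{\rm b}=-\min_{x_1}J_1,\\
\sigma_1^{\rm c}&=(x_2-m_1)(x_2-m_2)/p.
\end{align*}
The first cancels the externality at $x^*$. The second gives the rank-one cost $J_1^\sigma=p\,\cG_1^2/4$. The third gives $\nabla_2J_1^\sigma=\cG_2$. In each case $z=u-x^*$ obeys $\dot z=-(k/p)Lz$, where the second row of $L$ is $(-1,2)$ and the first row is, respectively,
\begin{equation*}
(2-\delta,\,-1),\quad(2-\delta,\,-1+\tfrac\delta2),\quad(2-\delta,\,-1+2\delta).
\end{equation*}
For constant $\delta$, the NE is exponentially stable exactly when $\delta<3/2$, $\delta<2$, and $\delta<4$, respectively. We will see that $4$ is optimal.

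Under $\sigma^{\rm b}_1$, the victim obeys $\dot u_1=-k(1-\delta/2)\cG_1$, so the gain $\delta=2$ stops it wherever it stands. Take any $\bar u\ne x^*$ with $\cG_2(\bar u)=0$ and $\bar u_2\ne m_2$. There firm 2 earns $(\bar u_2-m_2)^2/p$, which can be any positive number. Let it generate $\delta$ from $J_2-J_2(\bar u)$ by the phase-lead law of \cite[Sec.~IV-D]{TJCKP}, whose transfer function is $\varepsilon(1+G_2s)/(s(1+G_1s))$ with $G_2>G_1>0$. At $u=\bar u$ and $\delta=2$, the linearized average closed loop has characteristic polynomial proportional to
\begin{equation*}
(s+2k/p)(G_1s^3+s^2+\kappa G_2s+\kappa),
\end{equation*}
where $\kappa=-\frac{\varepsilon k}{2}\cG_1(\bar u)\nabla_1J_2(\bar u)$. Choosing the sign of $\varepsilon$ so that $\kappa>0$ makes it Hurwitz. Thus any budget above $2$ defeats the rank-one game. This is consistent with \cite[Lemma 2]{TJCKP}, whose hypotheses exclude $\delta=2$.\QEDB
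\end{example}

\subsection{Main Result for General Games: The Immunity Region}
Define the \emph{leverage} and the \emph{load} of channel $j$ by
\begin{equation*}
q_j=\sum_{i\in\cD_j}A_{id_j},\qquad \ell_j=\rho_j|q_j|.
\end{equation*}
For $S\subset[n]$, let $\cR(S)$ be the smallest $A$-invariant subspace containing $e_i$ for all $i\in\bigcup_{j\in S}\cD_j$, and put
\begin{equation*}
\ell(S)=\sum_{j\in S}\ell_j,\qquad f(S)=\tr\big(A|_{\cR(S)}\big).
\end{equation*}
Let $\delta^S\in\cA$ have entries $-\rho_j\operatorname{sgn}(q_j)$ for $j\in S$, and zero otherwise.

We call matrices $C_1,\dots,C_n$ \emph{compatible} if the rows of $C_j$ outside $\cD_j$ vanish and $(C_j)_{ii}=A_{id_j}$ for $i\in\cD_j$. We then write $A_\delta=A+\sum_j\delta_jC_j$. The first lemma says what a transfer can change.

\begin{lemma}\label{lem:comp}
The following statements hold.
\begin{enumerate}[(a)]
\item For any transfer, the Jacobian of \eqref{avg} at $x^*$ is $-A_\delta$ for some compatible matrices. In a quadratic game this holds at every point, with matrices that may depend on the point.
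\item For any compatible matrices, $A_{\delta^S}$ leaves $\cR(S)$ invariant and has trace $f(S)-\ell(S)$ on it.
\item Under Assumption~\ref{as:one}, for any compatible matrices there is a quadratic transfer, vanishing at $x^*$, for which $z=u-x^*$ obeys $\dot z=-A_\delta z+o(|z|)$ uniformly in $\delta\in\cA$. In a quadratic game the remainder is zero.\QEDB
\end{enumerate}
\end{lemma}

\textbf{Proof:} For $i\in\cD_j$, let row $i$ of $C_j$ be the gradient of $k_i\nabla_{d_j}J_i^\sigma$. Since $\sigma_i$ does not depend on $x_i$, its $i$th entry is $k_i\nabla_{d_j}\cG_i$. This gives (a). For $j\in S$, the range of $C_j$ lies in $\cR(S)$. Hence $C_j$ preserves $\cR(S)$ and has trace $\tr C_j=q_j$ there, which gives (b).

For (c), let $i\in\cD_j$ and $d=d_j$, and set
\begin{equation}\label{hdef}
h_m=k_i^{-1}(C_j)_{im}-\nabla_m\nabla_dJ_i(x^*),\qquad m\in[N].
\end{equation}
Compatibility gives $h_i=0$. With $\tilde x=x-x^*$, take
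\begin{equation}\label{transfer}
\sigma_i=\tilde x_d\Big(-\nabla_dJ_i(x^*)+\tfrac12h_d\tilde x_d+\sum_{m\ne i,d}h_m\tilde x_m\Big).
\end{equation}
Then $k_i\nabla_dJ_i^\sigma(x)=(C_j\tilde x)_i+o(|\tilde x|)$, with no remainder if $J_i$ is quadratic. By Assumption~\ref{as:one}, each $\sigma_i$ is specified only once.\QEDA

The next lemma is the main step. It builds one quadratic form that gives every channel its required share of the trace.

\begin{lemma}\label{lem:gram}
Let $\lambda<\alpha$, and suppose that $\ell(S)<f(S)-\lambda\dim\cR(S)$ for all nonempty $S\subset[n]$. Put $\Pi_j=\sum_{i\in\cD_j}e_ie_i^\top$. There is $W\succ0$ such that $W^{-1}$ has no zero entry and
\begin{equation}\label{key}
AW+WA^\top\succ2\lambda W+2\sum_{j=1}^n\frac{\ell_j}{\tr(\Pi_jW^{-1})}\,\Pi_j.
\end{equation}
\end{lemma}

\textbf{Proof:} Replacing $A$ by $A-\lambda I$ while keeping the numbers $\ell_j$, we may assume that $\lambda=0$ and $-A$ is Hurwitz. Put $\Pi_0=I$, and let $AW_j+W_jA^\top=2\Pi_j$ for $0\le j\le n$. For $s\in\R^n_{\ge0}$ define
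\begin{equation*}
W(s)=W_0+\sum_{j=1}^ns_jW_j\succ0,\quad \mathcal T_j(s)=\frac{\ell_j}{\tr(\Pi_jW(s)^{-1})}.
\end{equation*}
Inversion reverses the order $\succeq$, so $\mathcal T$ is nondecreasing in each coordinate. The iterates $s^0=0$, $s^{m+1}=\mathcal T(s^m)$ therefore form a nondecreasing sequence. The inequality $s^m\le\mathcal T(s^m)$ reads
\begin{equation}\label{sub}
s_j^m\tr\big(\Pi_jW(s^m)^{-1}\big)\le\ell_j.
\end{equation}

We claim that the sequence is bounded. Otherwise $S=\{j:s_j^m\to\infty\}$ is nonempty, and the other coordinates are bounded. Let the columns of $U$ be an orthonormal basis of $\cR(S)$, so that $AU=U\hat A$ with $\tr\hat A=f(S)$. For $j\in S$, the ranges of $W_j$ and $\Pi_j$ lie in $\cR(S)$. We can thus write
\begin{equation*}
\sum_{j\in S}s_j^mW_j=UX_mU^\top,\qquad\sum_{j\in S}s_j^m\Pi_j=UZ_mU^\top,
\end{equation*}
where $Z_m\succeq0$ and $\hat AX_m+X_m\hat A^\top=2Z_m$.

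The range of $\sum_{j\in S}W_j$ is all of $\cR(S)$, so the least eigenvalue of $X_m$ tends to infinity. The difference $U^\top W(s^m)U-X_m$ is bounded. Hence, for large $m$, we have $U^\top W(s^m)U\preceq(1+\eta_m)X_m$ with $\eta_m\to0$. Summing \eqref{sub} over $S$, and using \eqref{schur} and then \eqref{traceid}, we obtain
\begin{align*}
\ell(S)&\ge\tr\big(Z_mU^\top W(s^m)^{-1}U\big)\\
&\ge\frac{\tr(Z_mX_m^{-1})}{1+\eta_m}=\frac{f(S)}{1+\eta_m}.
\end{align*}
In the limit this contradicts $\ell(S)<f(S)$.

The iterates therefore converge to a fixed point $s$ of $\mathcal T$. For $W=W(s)$, the left side of \eqref{key} exceeds the right side by $2I$. Finally, \eqref{key} is an open condition on $W$, so a small symmetric perturbation of $W^{-1}$ removes any zero entries.\QEDA

We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:stable} and~\ref{as:one}, some transfer immunizes the game if and only if
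\begin{equation}\label{poly}
\ell(S)<f(S)\qquad\text{for all nonempty }S\subset[n].
\end{equation}
In that case the supremum of the achievable rates is
\begin{equation*}
\lambda^*=\min\Big\{\alpha,\ \min_{S\ne\emptyset}\frac{f(S)-\ell(S)}{\dim\cR(S)}\Big\},
\end{equation*}
and each $\lambda\in(0,\lambda^*)$ is achieved by a quadratic transfer that vanishes at $x^*$. Condition \eqref{poly} is necessary even without Assumption~\ref{as:one}.\QEDB
\end{thm}

\textbf{Proof:} Suppose that \eqref{exp} holds, and let $\delta\in\cA$ be constant. Then $x^*$ is an equilibrium of a $\mathcal C^1$ vector field. Differentiating the flow at $x^*$ gives $\|e^{-A_\delta t}\|\le Me^{-\lambda t}$, so all eigenvalues of $A_\delta$ have real part at least $\lambda$. Taking $\delta=0$ gives $\lambda\le\alpha$. Taking $\delta=\delta^S$ and using Lemma~\ref{lem:comp}(b) gives $f(S)-\ell(S)\ge\lambda\dim\cR(S)$. Thus \eqref{poly} holds and $\lambda\le\lambda^*$.

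Conversely, assume \eqref{poly} and let $0<\lambda<\lambda^*$. Take $W$ from Lemma~\ref{lem:gram}, and set $P=W^{-1}$ and $\kappa_j=q_j/\tr(\Pi_jP)$. For a fixed channel $j$, the numbers $g_i=A_{id_j}-\kappa_jP_{ii}$, $i\in\cD_j$, sum to zero. Pick $v\in\cD_j$ and define
\begin{align*}
\Omega_j&=\sum_{i\in\cD_j\setminus\{v\}}\frac{g_i}{P_{iv}}\big(e_ie_v^\top-e_ve_i^\top\big),\\
C_j&=(\kappa_j\Pi_j+\Omega_j)P.
\end{align*}
We have $(\Omega_jP)_{ii}=g_i$ for $i\in\cD_j\setminus\{v\}$, and $(\Omega_jP)_{vv}=-\sum_{i\ne v}g_i=g_v$. The rows of $C_j$ outside $\cD_j$ vanish. The matrices $C_j$ are therefore compatible, and Lemma~\ref{lem:comp}(c) realizes them by a transfer.

Let $V=z^\top Pz$ and $y=Pz$. Since $\Omega_j$ is skew-symmetric, along $\dot z=-A_\delta z$ we have
\begin{equation*}
\dot V=-y^\top\Big(AW+WA^\top+2\sum_j\frac{\delta_jq_j}{\tr(\Pi_jP)}\Pi_j\Big)y.
\end{equation*}
By \eqref{key}, there is $c>0$ such that
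\begin{equation}\label{decay}
\dot V\le-2\lambda V-c|z|^2\quad\text{if }\delta_jq_j\ge-\ell_j\text{ for all }j.
\end{equation}
This includes all $\delta\in\cA$. On a small sublevel set of $V$, the term $-c|z|^2$ absorbs the contribution of the remainder $o(|z|)$, and \eqref{exp} follows.\QEDA

\begin{remark}
The trace of $A$ on invariant subspaces increases with the subspace. The traces on $\cR(S)$ and $\cR(S')$ have the same total as the traces on their sum and their intersection. The sum is $\cR(S\cup S')$, and the intersection contains $\cR(S\cap S')$. Hence $f$ is monotone and submodular, and the closure of the set of load vectors satisfying \eqref{poly} is a polymatroid. The corresponding fact for $\dim\cR(S)$ appears in \cite{SCL}.\QEDB
\end{remark}

Outside a proper algebraic set of matrices $\cQ$, every pair $(A,e_i)$ is controllable. Then $\cR(S)=\R^N$ for all nonempty $S$, and only one inequality remains.

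\begin{cor}[Herd Immunity]\label{cor:herd}
Under Assumptions~\ref{as:stable} and~\ref{as:one}, if $(A,e_i)$ is controllable for every victim $i$, the game can be immunized if and only if
\begin{equation*}
\sum_{j=1}^n\rho_j|q_j|<\sum_{i=1}^Nk_i\,\nabla_i^2J_i(x^*).
\end{equation*}
\end{cor}

For instance, the duopoly of Example~\ref{ex:duo} can be immunized against mutual deception exactly when $\rho_1+\rho_2<4$.

\section{IMMUNITY IN QUADRATIC GAMES}\label{sec:quad}
\subsection{Global Immunity and the Dithered Dynamics}
One might expect larger budgets to be tolerable if the gains are constant and the equilibrium is allowed to move. In quadratic games they are not, even with nonquadratic transfers.

\begin{thm}\label{thm:quad}
For a quadratic game satisfying Assumptions~\ref{as:stable} and~\ref{as:one}, the following are equivalent:
\begin{enumerate}[(a)]
\item Condition \eqref{poly} holds.
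\item Some quadratic transfer immunizes the game globally.
\item For some transfer, \eqref{avg} has an asymptotically stable equilibrium for each constant $\delta\in\cA$.
\end{enumerate}
Moreover, fix a transfer as in (b), with constants $M,\lambda$. For all $a,R,L>0$ there is $c>0$ such that, for all $\omega>c$ and all $L$-Lipschitz $\delta:[0,\infty)\to\cA$, the solutions of \eqref{full} with $|u(0)-x^*|\le R$ satisfy
\begin{equation}\label{pract}
|u(t)-x^*|\le Me^{-\lambda t}|u(0)-x^*|+c/\omega,\qquad t\ge0.
\end{equation}
\end{thm}

\textbf{Proof:} The remainder in Lemma~\ref{lem:comp}(c) is zero, so \eqref{decay} shows that (a) implies (b). Clearly (b) implies (c).

Assume (c), and take $\delta=\delta^S$ with $S\neq\emptyset$. In the variable $z=u-x^*$, the vector field is $-Az$ plus a term with values in $\cR(S)$. Thus $\cR(S)$ is invariant. It contains all equilibria, because $Az\in\cR(S)$ implies $z\in\cR(S)$. By Lemma~\ref{lem:comp}(a,b), the restricted field has constant divergence $\ell(S)-f(S)$. An asymptotically stable equilibrium attracts a small ball of $\cR(S)$ uniformly, so the volume of the image of this ball tends to zero. By Liouville's formula the divergence is negative, which gives (a).

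To prove \eqref{pract}, write \eqref{full} as $\dot u=\Theta(\omega t,u,\delta)$, where $\Theta(\tau,u,\delta)$ is periodic in $\tau$ and polynomial in $(u,\delta)$. The second-order Taylor terms of the costs contribute products of three sines, which are odd in $\tau$. The mean $\bar\Theta$ is therefore exactly $-A_\delta(u-x^*)$. We use the standard change of variables of averaging theory \cite[Ch.~10]{Khalil}:
\begin{equation*}
\zeta=u-x^*-\frac1\omega\Psi(\omega t,u,\delta(t)),\quad\Psi=\int_0^\tau(\Theta-\bar\Theta)\,d\tau'.
\end{equation*}
Here $\Psi$ is periodic in $\tau$, and $\zeta(0)=u(0)-x^*$. As long as $|u-x^*|\le MR+1$, we have $\zeta-(u-x^*)=O(1/\omega)$ and, almost everywhere,
\begin{equation*}
\dot\zeta=\bar\Theta-\frac1\omega(\Psi_u\Theta+\Psi_\delta\dot\delta)=-A_{\delta(t)}\zeta+O(1/\omega).
\end{equation*}
The constants depend on $\delta(\cdot)$ only through $L$. By (b), the transition matrix of $-A_{\delta(t)}$ has norm at most $Me^{-\lambda(t-t')}$. Variation of constants now gives \eqref{pract} up to the first time at which $|u-x^*|=MR+1$. If $\omega>c$, that estimate shows there is no such time.\QEDA

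\begin{remark}
The bound on $\dot\delta$ is used only while $u$ stays in a fixed ball. Estimate \eqref{pract} therefore covers the integral law of \cite{TJCKP} with its output saturated to $\cA$. Note also that \eqref{decay} restricts each gain on one side only. If $q_j=0$, as happens when the effects of one gain on its victims cancel in the sum, it does not restrict $\delta_j$ at all.\QEDB
\end{remark}

\subsection{One Deceiver and One Victim}
In this case a single transfer, given in closed form, serves every feasible budget. It makes the loop seen by the deceiver passive, in the manner of the positive real lemma \cite[Ch.~6]{Khalil}.

\begin{prop}\label{prop:sdso}
Consider a quadratic game satisfying Assumption~\ref{as:stable}, with one deceiver $d$, one victim $v$, and $(A,e_v)$ controllable. Let $AW+WA^\top=2e_ve_v^\top$, and use the transfer \eqref{transfer} with
\begin{equation*}
C_1=\frac{A_{vd}}{\tr A}\,e_ve_v^\top W^{-1}.
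\end{equation*}
Then $x^*$ is globally exponentially stable for \eqref{avg}, uniformly over measurable gains with values in any given compact subset of
\begin{equation*}
\Delta^*=\{\delta\in\R:\tr A+\delta A_{vd}>0\}.
\end{equation*}
For constant $\delta\notin\Delta^*$, no transfer yields an asymptotically stable equilibrium.\QEDB
\end{prop}

\textbf{Proof:} By \eqref{traceid}, $(W^{-1})_{vv}=\tr A$, so $C_1$ is compatible. With $V=z^\top W^{-1}z$ and $y=e_v^\top W^{-1}z$,
\begin{equation*}
\dot V=-2\Big(1+\frac{\delta A_{vd}}{\tr A}\Big)y^2\le-\theta y^2
\end{equation*}
on the compact set, for some $\theta>0$. Let $V_0=z^\top P_0z$, where $A^\top P_0+P_0A=I$. Then $\dot V_0\le-|z|^2+c|z||y|$ for some $c$. For small $\epsilon>0$, the derivative of $V+\epsilon V_0$ is therefore uniformly negative definite. The last claim follows from Liouville's formula, since \eqref{avg} has divergence $-\tr A-\delta A_{vd}$ for every transfer.\QEDA

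In the duopoly, the first row of $W^{-1}$ is proportional to $(1,-2)$. Proposition~\ref{prop:sdso} then returns $\sigma_1^{\rm c}$, up to a constant.

\begin{example}[\textbf{Herd Immunity in an Oligopoly}]\label{ex:olig}
In the market of \cite{FKB,olig}, let $r_i>0$ be the reciprocal of the consumers' resistance to product $i$. Put $\bar r=\sum_ir_i$, and take equal learning gains. Then
\begin{equation*}
\bar r\,\cQ=\operatorname{diag}\big(r_i(2\bar r-r_i)\big)-[r_ir_m]_{i,m},
\end{equation*}
which is positive definite by diagonal dominance. Suppose the $r_i$ are distinct, so that the first matrix has distinct diagonal entries. An eigenvector $w$ of $\cQ$ with $w_v=0$ would satisfy $\sum_ir_iw_i=0$. It would then be an eigenvector of the diagonal matrix, with a single nonzero entry, which is impossible. Hence $(A,e_v)$ is controllable, and firm $v$ can be protected from firm $d$ exactly when
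\begin{equation*}
\rho_1<\frac{4\sum_{i<m}r_ir_m}{r_vr_d}.
\end{equation*}
The rank-one and strong monotonicity conditions end no later than $2(\bar r-r_v)/r_d$. For nearly equal firms, these thresholds are close to $2N(N-1)$ and $2(N-1)$, respectively.

The improvement depends on diversity. For identical firms, $\cR(\{1\})$ is spanned by $e_v$ and the all-ones vector, and \eqref{poly} becomes $\rho_1<3N-2$. For a budget strictly between $3N-2$ and $2N(N-1)$, the Hessians of immunizing transfers must diverge as the firms become identical. Otherwise a subsequential limit would contradict Lemma~\ref{lem:comp}(b).\QEDB
\end{example}

\subsection{Beyond the Threshold, Deception Pays}
Instability alone need not benefit a deceiver. We now show that the threshold also marks the onset of profit. The nondegeneracy condition \eqref{nondeg} below says that a constant bias in a victim's gradient changes the deceiver's equilibrium cost to first order. Conditions of this kind appear in \cite[Thm.~3]{TJCKP} and \cite[Thm.~3]{bandit}. Those results also require a nonzero externality at $x^*$, which we do not.

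\begin{thm}\label{thm:profit}
Consider a quadratic game satisfying Assumption~\ref{as:stable}, with $\cD_j=\{v_j\}$ for all $j$ and $\ell(S)>f(S)$ for some $S$. Let $d$ be a player who is not a victim and for whom
\begin{equation}\label{nondeg}
\nabla J_d(x^*)^\top A^{-1}e_{v_j}\ne0\qquad\text{for all }j\in[n].
\end{equation}
For every quadratic transfer there is a proper subspace $E\subset\R^N$ with the following property. For each $z_0\notin E$, after possibly replacing $z_0$ by $-z_0$, there is $\gamma>0$ such that from every $u(0)=x^*+\eta z_0$ with $\eta>0$, some Lipschitz $\delta:[0,\infty)\to\cA$ makes the solution of \eqref{avg} approach a periodic function, with
\begin{equation*}
\lim_{t\to\infty}\frac1t\int_0^tJ_d(u(t'))\,dt'=J_d(x^*)-\gamma.
\end{equation*}
\end{thm}

\textbf{Proof:} Put $\phi=\nabla J_d(x^*)$. The average dynamics have the form
\begin{equation*}
\dot z=-Az-\sum_j\delta_je_{v_j}(\beta_j+c_j^\top z).
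\end{equation*}
If some $\beta_j\ne0$, use only that channel, with a small constant gain. All solutions converge to $-\delta_j\beta_jA^{-1}e_{v_j}+O(\delta_j^2)$. By \eqref{nondeg}, one sign of $\delta_j$ lowers $J_d$, and we take $E=\{0\}$. From now on all $\beta_j$ are zero.

\emph{Step 1: A critical gain.} The spectral abscissa of $-A_\delta$ is negative at $\delta=0$, and positive at $\delta^S$ by Lemma~\ref{lem:comp}(b). It therefore vanishes at some interior point of $\cA$. Among such points choose $\delta^0$ with minimal support $S_0$, and put $F=-A_{\delta^0}$.

Every eigenvector $\chi$ of $F$ whose eigenvalue lies on the imaginary axis has $c_j^\top\chi\ne0$ for all $j\in S_0$. Otherwise we could set $\delta_j^0$ to zero without losing that eigenvalue. Scaling the remaining gains by a factor in $(0,1]$ would then give a point with zero abscissa and smaller support.

Let $B$ have columns $e_{v_j}$, $j\in S_0$. Keeping the other gains at zero and writing $\nu_j=-(\delta_j-\delta_j^0)c_j^\top z$, we get
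\begin{equation}\label{lin}
\dot z=Fz+B\nu.
\end{equation}
Since $F$ differs from $-A$ by feedback through $B$, the controllable subspace of \eqref{lin} is $\cR=\cR(S_0)$. Split $\R^N=E^c\oplus E$ into the center and stable subspaces of $F$. The map induced by $F$ on $\R^N/\cR$ is the one induced by $-A$, so $\{0\}\ne E^c\subset\cR$.

\emph{Step 2: A recurrent direction.} Write $z_0=z^c+z^s$, with $0\ne z^c\in E^c$ and $z^s\in E$. On $E^c$, let $F=F_0+\mathsf N$ be the decomposition into commuting semisimple and nilpotent parts. Let $m\ge0$ be maximal with $\xi:=\mathsf N^mz^c/m!\ne0$. The group $e^{F_0t}$ is bounded, and it returns arbitrarily close to the identity at arbitrarily large times. Moreover,
\begin{equation}\label{recur}
t^{-m}e^{Ft}z^c=e^{F_0t}\xi+o(1),\qquad e^{Ft}\xi=e^{F_0t}\xi.
\end{equation}
The vector $\xi$ is a sum of complex eigenvectors of $F$ with distinct imaginary eigenvalues. By Step 1, each $c_j^\top e^{Ft}\xi$ with $j\in S_0$ is a nonzero analytic function. Choose a nondegenerate compact interval $\cI\subset(0,1)$ and $b>0$ such that all these functions have modulus at least $3b$ on $\cI$.

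\emph{Step 3: Arcs.} Choose $0<r\le b\min_j(\rho_j-|\delta_j^0|)$. Call a solution $w$ of \eqref{lin} an \emph{arc} if $|w(0)-\xi|\le r$ and its input is smooth, supported in $\cI$, and bounded by $r$. For $r$ small enough, every arc has $|c_j^\top w|\ge2b$ on $\cI$ for all $j\in S_0$.

The linear map $\nu\mapsto\int_\cI e^{-Ft}B\nu\,dt$ takes the smooth inputs supported in $\cI$ onto $\cR$. Hence there is $r'>0$ such that every $h\in\cR$ with $|h|\le r'$ is the image of an input bounded by $r/2$. Fix $T\ge1$ with $|e^{-FT}\xi-\xi|\le r'/2$. For all $\zeta\in\cR$ near $\xi$ and all $\mu$ near $1$, the choice $h=\mu e^{-FT}\xi-\zeta$ gives an arc with
\begin{equation}\label{arc}
w(0)=\zeta,\qquad w(T)=\mu\xi.
\end{equation}

\emph{Step 4: A profitable loop.} Taking $\zeta=\xi$ and $\mu=1$ gives a closed arc. Let $\varphi$ be a smooth function supported in $\cI$ with integral one, and put
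\begin{equation*}
\tilde w=\operatorname{adj}(\partial_tI+A)\,e_{v_j}\varphi
\end{equation*}
for some $j\in S_0$. Then $(\partial_tI+A)\tilde w=e_{v_j}\det(\partial_tI+A)\varphi$. So $\tilde w$ solves \eqref{lin}, with state and input both supported in $\cI$. Also,
\begin{equation*}
\int\phi^\top\tilde w\,dt=\det(A)\,\phi^\top A^{-1}e_{v_j}\ne0.
\end{equation*}
Adding a small multiple of $\tilde w$ if needed, we obtain a closed arc $w_*$ with $\int_0^T\phi^\top w_*\,dt\ne0$. Replacing $z_0$ by $-z_0$ negates $\xi$ and all arcs, so we may assume this integral is negative. For some small $\epsilon>0$, the mean of $J_d(x^*+\epsilon w_*)$ over $[0,T]$ then equals $J_d(x^*)-\gamma$ with $\gamma>0$. Neither $\epsilon$ nor $\gamma$ depends on $\eta$.

\emph{Step 5: Reaching the loop.} Let $\epsilon_0=\min\{\epsilon,\eta\}$. By \eqref{recur}, there is $t_0\ge1$ such that $\zeta=t_0^{-m}e^{Ft_0}z^c$ is close enough to $\xi$ for \eqref{arc}, and $|\eta c_j^\top e^{Ft}z^s|\le\epsilon_0b$ for all $t\ge t_0$ and $j\in S_0$. Use $\nu=0$ until $t_0$. The function $z-\eta e^{Ft}z^s$ solves \eqref{lin} and equals $\eta t_0^m\zeta$ at $t_0$.

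From then on, make this function follow positive multiples of arcs, each lasting time $T$. The first leads to $\eta t_0^m\xi$. Finitely many more, given by \eqref{arc}, change the scale monotonically to $\epsilon$. After that, repeat $\epsilon w_*$ forever.

Every scale $s$ used is at least $\epsilon_0$. On the corresponding translate of $\cI$ we have $|\nu_j|\le sr$ and $|c_j^\top z|\ge2sb-\epsilon_0b\ge sb$. Define $\delta_j=\delta_j^0-\nu_j/(c_j^\top z)$ on these intervals, and $\delta_j=\delta_j^0$ elsewhere. This gain produces the input $\nu$, and it lies in $\cA$ by the choice of $r$. It is Lipschitz because only finitely many scaled arcs occur and $z,\dot z$ are bounded. Since $e^{Ft}z^s\to0$, the claim follows.\QEDA

Theorem~\ref{thm:profit} asserts the existence of a gain signal, chosen jointly for all channels. It does not provide a payoff-based law that generates the signal.

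\section{VICTIMS WITH SEVERAL DECEIVERS}\label{sec:many}
Assumption~\ref{as:one} was used only in Lemma~\ref{lem:comp}(c). Without it, we would have to prescribe several rows of the Hessian of $J_i^\sigma$, and symmetry may forbid this. Protection against one deceiver can then give leverage to another.

\begin{example}[\textbf{Two Deceivers, One Victim}]\label{ex:two}
Let $k_i=1$ and
\begin{equation*}
\cQ=\begin{bmatrix}1&1&0\\-1&1&0\\0&-1&2\end{bmatrix}.
\end{equation*}
Players 2 and 3 deceive player 1, with gains $\delta_1,\delta_2$ and budgets $3$ and $5$. The loads are $3$ and $0$, and $f(S)=4$ for all nonempty $S$, so \eqref{poly} holds. If $H$ is the Hessian of $J_1^\sigma$ at $x^*$, then
\begin{align*}
\det(sI+A_\delta)={}&(s+1+\delta_1)(s+1)(s+2)+g(s+2)\\
&+\delta_1H_{23}+\delta_2H_{33},
\end{align*}
where $g=1+\delta_1H_{22}+\delta_2H_{23}$. At $\delta=(-3,0)$ this polynomial is $s^3+s^2+(g-4)s+2g-4-3H_{23}$. It can be Hurwitz only if $3H_{23}>g>4$. At $\delta=(0,-5)$, the coefficient of $s$ is then $6-5H_{23}<0$. So no transfer immunizes the game.\QEDB
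\end{example}

The obstruction disappears if the designer also observes the nominal actions. An \emph{extended transfer} is a family of $\mathcal C^2$ functions $\sigma_i(x_{-i},u_{-i})$, again zero for non-victims. It uses neither the action nor the state of the player who receives it. The average dynamics are \eqref{avg}, with $\nabla_{d_j}\sigma_i$ understood as $\partial\sigma_i/\partial x_{d_j}$ evaluated at $x=u$.

\begin{thm}\label{thm:ext}
With extended transfers, Theorems~\ref{thm:main} and~\ref{thm:quad} and Corollary~\ref{cor:herd} hold without Assumption~\ref{as:one}.\QEDB
\end{thm}

\textbf{Proof:} The terms that an extended transfer adds to the $i$th equation of \eqref{avg} are $\mathcal C^1$ and independent of $u_i$. Lemma~\ref{lem:comp}(a) therefore still holds, and part (b) is unchanged. For part (c), let $h^{ij}_m$ be the numbers \eqref{hdef} for victim $i$ and channel $j$, and take
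\begin{align*}
\sigma_i&=\sum_{j\in\cK_i}(x_{d_j}-u_{d_j})\,\psi_{ij}(u_{-i}),\\
\psi_{ij}&=-\nabla_{d_j}J_i(x^*)+\sum_{m\ne i}h_m^{ij}(u_m-x_m^*).
\end{align*}
The deceivers $d_j$ with $j\in\cK_i$ are distinct, so $\partial\sigma_i/\partial x_{d_j}=\psi_{ij}$, as required. This transfer is quadratic in $(x,u)$ and vanishes when $x=u$. It is affine in $x$, so the averaging in the proof of Theorem~\ref{thm:quad} remains exact. The other steps apply without change.\QEDA

\section{CONCLUSION}\label{sec:con}
For scalar games with one deceiver per victim, the deception that transfers can neutralize is determined by the traces of the gain-weighted game Jacobian on the subspaces that the victims excite. Generically, every player's curvature contributes to the protection of every victim. In quadratic games the immunity is global, and the same inequalities govern constant and time-varying deception. The construction needs a model of the game, and Example~\ref{ex:olig} shows that the transfers can be large. Two questions remain open: the best immunity under a bound on the size of the transfers, and the exact region for ordinary transfers when a victim has several deceivers.

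\end{document}
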